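# Optimal Feature Decomposition Reduces to Learning a Single Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maimon and Rokach proposed to split the attributes into mutually exclusive subsets, induce a decision tree on each, and combine the trees by Naive Bayes. They posed the problem of finding the best decomposition for a given inducer and offered a greedy heuristic. We solve this problem under the independence assumption on which the combination rests. Suppose the attributes fall into unknown subsets that are independent given the class, and that on each subset the likelihood ratio is a tree of rank at most $r$ with values bounded away from zero and infinity. The subsets may have any number, any size and any internal distribution. If an inducer that works from frequency counts can learn each tree separately at cost $s$, we find a decomposition with nearly the Bayes error at cost $s^{O(r)}$. No statistical query algorithm can improve the order of this exponent. In particular, Naive Bayes combinations of falling rule lists, and of noisy trees of bounded rank, are learnable in polynomial time from random examples.

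## 1 Introduction and Motivation

Feature selection helps when a few attributes carry most of the information about the class. When many attributes matter, a single tree must either ignore most of them or grow exponentially. Maimon and Rokach [16] proposed *feature decomposition* for this situation. A separate tree is built on each of several disjoint subsets of attributes, and the Naive Bayes rule combines the trees. The size of the model is then the sum of the sizes of the trees, where a single tree might need their product.

If the subsets are known and are independent given the class, one simply runs the inducer on each. The problem posed in [16] is to find the subsets automatically. Their algorithm, DOT, does this greedily, with no guarantee that the result is close to optimal.

The natural plan is to recover the independent subsets first and learn the trees afterwards. It meets three obstacles.

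- Pairwise tests are insufficient, since attributes can be pairwise independent and jointly dependent.
- No test on polynomially many tuples is sufficient. The uniform distribution on a random half of $\{0,1\}^k$ cannot be told from $k$ independent bits with $o(2^{k/2})$ tuples.
- Recovering part of a subset need not help. The class probability given that part is an average over the missing attributes. It need not be a small tree, so the inducer's guarantee does not apply.

We show that the true subsets never have to be recovered. Our algorithm runs the inducer on a fictitious distribution, in which the blocks found so far are independent, and audits every count the inducer asks for. A failed audit proves that two blocks belong together or that a block is relevant. This can happen fewer than $2n$ times for $n$ attributes. When all audits pass, the inducer has received answers that would also be valid on a true subset, so its guarantee applies.

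The paper has three parts. Sections 2–5 describe earlier work and state the problem. Sections 6 and 7 give the algorithm and prove the reduction (Theorem 1). Sections 8 and 9 apply it to specific families of trees and prove the lower bound (Theorem 2).

## 2 Approaches to Finding a Decomposition

Several methods search for a decomposition heuristically. Kononenko [15] joins dependent attributes of a Naive Bayes classifier. DOT [16] grows oblivious trees using tests of relevance and conditional dependence, and Rokach [18] uses a genetic search. Our two elementary tests follow these precedents. The new ingredients are the choice of contexts in which to apply them and the proof that those contexts suffice.

The theory of multi-view learning assumes conditionally independent subsets but takes them as given, as in Blum and Mitchell [3] or Steinhardt and Liang [20]. Chen et al. [5] and Du et al. [7] split the attributes automatically and evaluate the result empirically.

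Provable structure learning usually models the whole joint distribution. It therefore restricts the dependence among attributes, for instance by bounded treewidth [17], bounded factor size [1], or bounded interactions of low order [14]. We do not restrict the dependence inside a subset. Other results recover disjoint structure by querying the target at chosen points [4, 10], whereas we use only random examples.

One could also ignore the decomposition and fit a logistic regression on all short conjunctions. This costs $n^{O(d)}$ for trees of depth $d$, which is exponential already for long rule lists. Section 8 explains why, under a cryptographic assumption, no polynomial method can ignore the independence. We know of no earlier polynomial guarantee for deep trees on unknown subsets with unrestricted internal dependence.

Three known ideas enter our proof. Rank, and the descent to a child of lower rank, are due to Ehrenfeucht and Haussler [8]. Statistical queries and the setting aside of rare literals appear in Kearns [12]. Answering a learner's queries from a provisional model until one of them refutes it is in the spirit of Feldman [9].

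## 3 Notation

We use the following notation.

- $A$ is a set of $n$ Boolean attributes, and $y\in\{0,1\}$ is the class.
- $\pi_y$ is the prior of class $y$. The distribution of the attributes in class $y$ is $P_y$, with expectation $E_y$ and marginal $P_y^B$ on $B\subseteq A$.
- A *term* is a conjunction of literals on distinct attributes. The part of a term $c$ that lies on $B$ is $c_B$.
- $L(c)=P_1(c)/P_0(c)$ is the likelihood ratio of a term, with $0/0=1$.
- A *tree* is a decision tree with a real value at each leaf and no attribute repeated on a path. We identify each leaf with the term describing its path.
- A tree is *oblivious* if every path tests an initial segment of one fixed ordering of the attributes.
- A leaf has *rank* 0. A node whose children have ranks $r_1,r_2$ has rank $\max(r_1,r_2)$ if these differ, and $r_1+1$ otherwise. Thus every inner node has a child of smaller rank. Decision lists have rank at most 1, a tree with $t$ leaves has rank at most $\log_2 t$, and fixing attributes never increases rank [8].
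- Given trees $f_B$ on disjoint subsets $B$, their *Naive Bayes combination* predicts class 1 when $\pi_1\prod_B f_B(x)>\pi_0$. This is the rule of [16], written with likelihood ratios.

## 4 The Problem Formulation

Fix an integer $r\ge1$ and a number $K\ge2$.

**Definition 1.** A distribution is *$(r,K)$-decomposable* if there is a partition $Z^*$ of $A$ such that:

1. $P_y=\bigotimes_{G\in Z^*}P_y^G$ for both classes;
2. for each $G\in Z^*$ we have $P_1^G=L_G\cdot P_0^G$, where $L_G$ is a tree on $G$ with rank at most $r$ and values in $[1/K,K]$.

The members of $Z^*$ are the *true subsets*. Irrelevant subsets have $L_G=1$. The distributions $P_0^G$ need not have a short description. The bound $K$ excludes pure leaves, but it may grow with $n$.

If $w$ is a term on a true subset $G$ and $u$ is any term of positive probability, then

$$P_y(w\mid u)=P_y(w\mid u_G),\qquad 1/K\le L(w)\le K. \tag{1}$$

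The problem can now be stated.

*Given an inducer, random labeled tuples from an $(r,K)$-decomposable distribution, and $\varepsilon\in(0,1)$, find mutually exclusive subsets and a tree on each whose Naive Bayes combination has error at most the Bayes error plus $\varepsilon$.*

No classifier beats the Bayes error, so such an output is within $\varepsilon$ of the optimal decomposition defined in [16]. We assume $\pi_0,\pi_1\ge\varepsilon$, since otherwise a constant classifier suffices.

## 5 The Inducer for a Single Tree

Standard tree inducers consult the data by counting the tuples of each class that reach a candidate node. We take this as the interface. A *counting inducer* is a deterministic algorithm that accesses a pair of class distributions $(D_0,D_1)$ only by asking for *counts* $D_y(c)$, where $c$ is a term.

**Definition 2.** A counting inducer is *adequate with cost $s(\cdot)$* for a decomposable distribution if the following holds for every true subset $G$, every distribution $R$ on $A\setminus G$, and every $\eta\in(0,1)$. Run it with accuracy parameter $\eta$ on

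$$D_y=P_y^G\otimes R,$$

answering its counts with arbitrary errors of at most $1/s(\eta)$. Then it halts within $s(\eta)$ steps and outputs a list of trees with values in $[1/K,K]$, one of which satisfies

$$E_{D_0}|T-L_G|\le\eta .$$

In words, the inducer can learn one true subset when all the other attributes are irrelevant. It has to do so only for the distribution at hand.

The running time also bounds the number of trees and their numbers of leaves. By enlarging the cost if necessary, we assume $s(\eta)\ge n/\eta$.

We will need to attach values to leaves. Suppose a term $\mu$ has likelihood ratio in $[1/K,K]$, and its counts have estimates $\hat P_y(\mu)$ accurate to $\rho$. Choose $v\in[1/K,K]$ to minimize $|\hat P_1(\mu)-v\hat P_0(\mu)|$. Comparison with the choice $L(\mu)$ gives

$$P_0(\mu)\,|v-L(\mu)|\le4K\rho,\qquad |v\hat P_1(\mu)-P_1(\mu)L(\mu)|\le5K^2\rho. \tag{2}$$

## 6 The DAT Algorithm

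DAT (Decomposition by Audited Trees) maintains a partition of $A$ into *blocks*. Each block is *active* or *inactive*. An active block $B$ stores a *witness* $w_B$, a term on $B$ whose probability differs between the classes. Initially all blocks are inactive singletons.

The parameters are

$$\eta=\frac{\varepsilon^2}{2500\,n^2rK^{3r}},\qquad s=s(\eta),\qquad \xi=\frac{\eta}{2Ks^2}.$$

For a precision $\zeta$ put

$$\theta(\zeta)=\frac{\zeta}{4K^r},\qquad \delta(\zeta)=\frac{\theta(\zeta)^2}{10n^2}.$$

Finally, let $\delta_0=\delta(\xi)$ and $\kappa=\delta_0/(8nK^2)$.

A quantity *tests above* $a$ if an estimate accurate to $a/2$ exceeds $a$. In that case the quantity exceeds $a/2$. Otherwise it is at most $2a$.

### 6.1 Two tests

- The **dependence test** takes a term $w$ on a block $B$, a term $u$, a literal $\ell$ on a different block $B'$, and a threshold $a$. If $|P_y(w\mid u\wedge\ell)-P_y(w\mid u)|$ tests above $a$ for either class, it merges $B$ and $B'$. The union is active if either block was active, and then keeps one of their witnesses.
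- The **relevance test** takes a term $w$ on an inactive block. If $|P_1(w)-P_0(w)|$ tests above $\delta_0$, it activates the block with witness $w$.

The algorithm works in rounds. Any merger or activation ends the current round immediately and starts a new one. Only the blocks and witnesses are retained.

### 6.2 Auditing a term

Let $c=\ell_1\wedge\dots\wedge\ell_m$, and let $c^i$ consist of its first $i$ literals. To *audit $c$ with precision $\zeta$*, do the following for $i=1,\dots,m$.

1. If $P_y(c^{i-1})$ fails to test above $\theta(\zeta)$ for some class, end the audit.
2. Let $B$ be the block of $\ell_i$. Starting from $u=c^{i-1}_B$, append the remaining literals of $c^{i-1}$ one at a time. Before appending a literal $\ell$, run the dependence test on $(\ell_i,u,\ell)$ with threshold $\delta(\zeta)$.
3. If $B$ is inactive, run the relevance test on $c^i_B$.

Terms that meet inactive blocks will always be audited with $\zeta=\xi$.

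### 6.3 One round

**Step 1: Probe.** Call $\mathrm{Probe}(\text{empty term},0)$. The procedure $\mathrm{Probe}(u,d)$ has two stages. In both, a literal is *free* if its attribute does not occur in $u$.

- While there is a free literal $\ell$ for which $P_0(\ell\mid u)$ fails to test above $\kappa$, append $\neg\ell$ to $u$. Call this a *light step*.
- Then, if $d<r$, take each free literal $\ell$ in turn. Run the dependence test on $(w_B,u,\ell)$ with threshold $\kappa$ for every active block $B$ other than the block of $\ell$. Then call $\mathrm{Probe}(u\wedge\ell,d+1)$. Call this a *heavy step*.

**Step 2: Run the inducer.** Do the following for every collection $\mathcal B$ of at most $r$ active blocks, including the empty collection.

Let $H$ be the union of these blocks and all inactive blocks. Freeze the attributes outside $H$ at 0, and simplify all terms and trees accordingly. On $H$ define

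$$Q_y=\bigotimes_{B\in\mathcal B}P_y^B\ \otimes\bigotimes_{B\text{ inactive}}P_0^B. \tag{3}$$

Run the inducer for at most $s$ steps. When it asks for the count of $c$ in class $y$, audit $c$ with precision $\xi$ and answer with an estimate of $Q_y(c)$ accurate to $\xi$.

For each tree it returns, audit every leaf with precision $\xi$. With the same precision, audit every consistent term $\lambda\wedge\mu_B$, where $\lambda,\mu$ are leaves of that tree and $B\in\mathcal B$.

**Step 3: Choose a tree for each block.** A *$B$-pruning* of a tree replaces each node that tests an attribute outside $B$ by one of its children. The result is a tree on $B$ whose leaves have the form $\mu_B$. Define its score by

$$\sigma(T)=\sum_{\mu\text{ a leaf of }T}P_1(\mu)L(\mu)=\sum_\mu P_0(\mu)L(\mu)^2\ \ge 1.$$

For each active block $B$, consider all $B$-prunings of all trees from Step 2. Choose one, $T_B$, whose score is within $\eta$ of the maximum. This takes one bottom-up pass per tree: estimate the leaf contributions by (2), add at nodes that test $B$, and take the maximum at other nodes.

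**Step 4: Audit the combination.** For every collection of at most $r$ active blocks, audit every conjunction of one leaf from each of their trees $T_B$. Use precision $\xi/s^r$.

**Step 5: Output.** Let $f_B(x)=L(\mu)$, where $\mu$ is the leaf of $T_B$ containing $x$. Use (2) to label $T_B$, obtaining $\hat f_B$ with $E_0|\hat f_B-f_B|\le\eta$. Inactive blocks get the constant tree 1. Output the Naive Bayes combination, with priors estimated to within $\varepsilon/4$.

## 7 Error Bound for the Decomposition

Four lemmas lead to the main theorem. In them we assume that all estimates have their stated accuracy.

**Lemma 1.** *Every block is always contained in a true subset, and there are at most $2n$ rounds.*

*Proof.* Suppose a dependence test is applied to blocks in different true subsets. By (1), the two conditional probabilities are equal, so the blocks are not merged. The first claim follows by induction.

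There are at most $n-1$ mergers. Each activation reduces the number of inactive blocks and no merger increases it, so there are at most $n$ activations. ∎

From now on we consider the final round, in which no test changes anything. A true subset may still consist of many blocks. The next lemma shows that few of them are active.

**Lemma 2.** *Every true subset contains at most $r$ active blocks.*

*Proof.* For a literal $\ell$ on a true subset $G'$, (1) gives

$$P_1(\ell\mid u)=P_0(\ell\mid u)\,\frac{L(u_{G'}\wedge\ell)}{L(u_{G'})}.$$

The two conditional probabilities are therefore within a factor $K^2$ of each other. In either class, a light step discards conditional probability at most $2K^2\kappa$, and a heavy step retains at least $\kappa/(2K^2)$. Every term reached by Probe thus satisfies

$$P_y(u)\ge\tfrac12\big(\kappa/(2K^2)\big)^r. \tag{4}$$

Fix a true subset $G$ and follow one branch of the recursion. After the light steps of a call, restrict the tree $L_G$ to the current term. If the result is a leaf, stop. Otherwise take the heavy step leading from its root to a child of smaller rank. After at most $r$ heavy steps we reach a term $u$ on which $L_G$ is constant. Consequently

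$$P_1(w\mid u)=P_0(w\mid u)\quad\text{for every term }w\text{ on }G.$$

Suppose an active block $B\subseteq G$ contains none of the attributes of these heavy steps. Follow the conditional probability of $w_B$ along the branch, in either class. A light step changes it by at most $2K^2\kappa$. A heavy step changes it by at most $2\kappa$, because the dependence test caused no merger. There are at most $n$ steps, so

$$|P_y(w_B\mid u)-P_y(w_B)|\le2nK^2\kappa=\delta_0/4 .$$

Hence $|P_1(w_B)-P_0(w_B)|\le\delta_0/2$. This is impossible, since that difference tested above $\delta_0$. So every active block in $G$ contains the attribute of one of the heavy steps. ∎

For the next two lemmas fix a true subset $G$, with active blocks $B_1,\dots,B_k$. By Lemma 2, Step 2 considers the collection $\mathcal B=\{B_1,\dots,B_k\}$. Let $H$ and $Q_y$ refer to this collection. Then $G\subseteq H$, and we define

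$$D_y=P_y^G\otimes P_0^{H\setminus G}.$$

With the frozen attributes added, this is an instance of the kind in Definition 2. The algorithm does not know $G$, and uses $Q_y$ in place of $D_y$.

**Lemma 3.** *If a term $c$ on $H$ was audited with precision $\zeta$ in the final round, then $|D_y(c)-Q_y(c)|\le\zeta$ for both classes.*

*Proof.* Write $\theta=\theta(\zeta)$ and $\delta=\delta(\zeta)$. Suppose the audit processed $j$ literals. For $i\le j$, let $B$ be the block of $\ell_i$ and put

$$p_{y,i}=P_y(\ell_i\mid c^{i-1}),\qquad q_{y,i}=P_y(\ell_i\mid c^{i-1}_B).$$

The dependence tests give $|p_{y,i}-q_{y,i}|\le2n\delta$.

Suppose $B$ is inactive. By the relevance tests, the probabilities of $c_B^i$ in the two classes differ by at most $2\delta$. The same holds for $c_B^{i-1}$, which is empty or was tested earlier. Both probabilities of $c_B^{i-1}$ exceed $\theta/2$. Hence $|q_{1,i}-q_{0,i}|\le8\delta/\theta$.

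Expand the three probabilities of $c^j$ by the chain rule. By (3) and the independence of the true subsets, the $i$-th factors are as follows.

| Position of $\ell_i$ | $P_y(c^j)$ | $D_y(c^j)$ | $Q_y(c^j)$ |
|---|---|---|---|
| active block, necessarily in $G$ | $p_{y,i}$ | $p_{y,i}$ | $q_{y,i}$ |
| inactive block in $G$ | $p_{y,i}$ | $p_{y,i}$ | $q_{0,i}$ |
| inactive block outside $G$ | $p_{y,i}$ | $p_{0,i}$ | $q_{0,i}$ |

In each row, the first two factors are within $2n\delta+8\delta/\theta\le\theta/n$ of the third. All factors lie in $[0,1]$. Therefore both $P_y(c^j)$ and $D_y(c^j)$ are within $\theta$ of $Q_y(c^j)$. If $c^j=c$, we are done.

Otherwise the audit stopped early, and $P_y(c^j)\le2\theta$ for some class. For that class $Q_y(c^j)\le3\theta$. The measures $Q_0$ and $Q_1$ are within a factor $K^r$ of each other, since they differ on at most $r$ blocks. Thus for both classes,

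$$Q_y(c^j)\le3K^r\theta,\qquad D_y(c^j)\le4K^r\theta=\zeta .$$

Since $c$ implies $c^j$, both $Q_y(c)$ and $D_y(c)$ lie in $[0,\zeta]$. ∎

Lemma 3 makes the inducer's guarantee available. Its tree may span several blocks, however, and the algorithm does not know which run produced it. The next lemma shows that Step 3 loses almost nothing.

**Lemma 4.** *The function $f_G=\prod_{i=1}^k f_{B_i}$ satisfies*

$$E_0(L_G-f_G)^2\le25rK^{3r}\eta .$$

*Proof.* By Lemma 3, every answer given to the inducer for $\mathcal B$ is within $2\xi\le1/s$ of the count under $D_y$. By adequacy, it returns a tree $T$ with $E_{D_0}|T-L_G|\le\eta$. Let $\lambda(x)$ be the leaf of $T$ containing $x$. For a term $c$ put

$$\Lambda(c)=\prod_{i=1}^kL(c_{B_i}),\qquad\text{so that }Q_1(c)=\Lambda(c)Q_0(c).$$

Consider any partition of the instance space into at most $s^2$ terms that refines the leaves of $T$ and whose terms were audited in Step 2. Let $c(x)$ be the cell containing $x$, and $T(c)$ the value of $T$ on a cell. Lemma 3 gives

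$$
\begin{aligned}
E_{Q_0}|\Lambda(c(x))-T(x)|&=\sum_c|Q_1(c)-T(c)Q_0(c)|\\
&\le\sum_c|D_1(c)-T(c)D_0(c)|+s^2(1+K)\xi\ \le\ 2\eta .
\end{aligned}\tag{5}
$$

*Finding good prunings.* Fix $i$ and an instance $z$. Let $x'$ agree with $x$ on $B_i$ and with $z$ elsewhere. Apply (5) once to the cells $\lambda(x)$ and once to the cells $\lambda(x)\wedge\lambda(x')_{B_i}$. The two values of $\Lambda$ differ only in their $i$-th factor, and the product of the other factors is at least $K^{-r}$. Therefore

$$E_{x\sim Q_0}\big|L\big(\lambda(x)_{B_i}\wedge\lambda(x')_{B_i}\big)-L\big(\lambda(x)_{B_i}\big)\big|\le4K^r\eta .$$

Now draw $z$ from $Q_0$, independently of $x$. Under $Q_0$ the block $B_i$ is independent of the rest, so $(x,x')$ and $(x',x)$ have the same distribution. The first ratio in the last display is symmetric in $x$ and $x'$. The triangle inequality gives

$$E_{x,z}\big|L\big(\lambda(x)_{B_i}\big)-L\big(\lambda(x')_{B_i}\big)\big|\le8K^r\eta .$$

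Fix a value of $z$ for which this bound holds in expectation over $x$. Fixing the attributes outside $B_i$ according to $z$ turns $T$ into a $B_i$-pruning $T_i$. The leaf of $T_i$ containing $x$ is $\lambda(x')_{B_i}$. Let $g_i(x)$ be the likelihood ratio of that leaf.

Do this for each $i$, and put $g=\prod_i g_i$. Replacing one factor at a time and then using (5), we obtain

$$E_{Q_0}|g-T|\le8rK^{2r}\eta+2\eta\le10rK^{2r}\eta .$$

*Comparing scores.* Both $g$ and $T$ are at most $K^r$, and the $g_i$ are independent under $Q_0$. Hence

$$\prod_i\sigma(T_i)=E_{Q_0}g^2\ge E_{Q_0}T^2-20rK^{3r}\eta .$$

By Lemma 3 and the accuracy of $T$,

$$E_{Q_0}T^2\ge E_{D_0}T^2-sK^2\xi\ge E_0L_G^2-3K\eta .$$

Step 3 guarantees $\sigma(T_{B_i})\ge\sigma(T_i)-\eta\ge(1-\eta)\sigma(T_i)$. Since $E_0L_G^2\le K^2$, it follows that

$$\prod_i\sigma(T_{B_i})\ge E_0L_G^2-24rK^{3r}\eta . \tag{6}$$

*Returning to the true distribution.* The function $f_G$ is constant on each of the at most $s^r$ cells audited for $\mathcal B$ in Step 4. These cells are terms on $G$, where $D_y$ and $P_y$ agree. Also

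$$E_{Q_1}f_G=E_{Q_0}f_G^2=\prod_i\sigma(T_{B_i}).$$

Lemma 3, with precision $\xi/s^r$, now gives

$$E_0(L_G-f_G)^2=E_0L_G^2-2E_1f_G+E_0f_G^2\le E_0L_G^2-\prod_i\sigma(T_{B_i})+3K^{2r}\xi .$$

Together with (6), this proves the lemma. The argument includes $k=0$, with empty products equal to 1. ∎

**Theorem 1.** *Let the distribution be $(r,K)$-decomposable, and let a counting inducer be adequate for it with cost $s(\cdot)$. Put $s=s(\eta)$, where $\eta=\varepsilon^2/(2500\,n^2rK^{3r})$. For any $\nu\in(0,1)$, DAT can be run with*

$$s^{O(r)}\log(2/\nu)$$

*time and labeled tuples so that the following hold with probability at least $1-\nu$.*

1. *It outputs mutually exclusive subsets, each contained in a true subset, and a tree with at most $s$ leaves on each.*
2. *The Naive Bayes combination of these trees has error at most the Bayes error plus $\varepsilon$.*
3. *If the inducer produces only oblivious trees, the output trees are oblivious.*

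*Proof.* Claim 1 follows from Lemma 1 and Step 3. For claim 3, the tests on $B$ along a path of an oblivious tree form an initial segment of the induced ordering of $B$. So every $B$-pruning is oblivious.

For claim 2, Lemma 4 and the choice of $\eta$ give $E_0|f_G-L_G|\le\varepsilon/(10n)$. Let $\hat f_G$ be the product of the output trees on blocks inside $G$. Estimating the leaf values adds an error of at most $rK^r\eta$, so

$$E_0|\hat f_G-L_G|\le\varepsilon/(5n).$$

Put $\hat f=\prod_G\hat f_G$ and $F=\prod_GL_G$, so that $P_1=F\cdot P_0$. Expand $\hat f=\prod_G\big(L_G+(\hat f_G-L_G)\big)$. The true subsets are independent under $P_0$, and $E_0L_G=1$. Therefore

$$E_0|\hat f-F|\le\Big(1+\frac{\varepsilon}{5n}\Big)^n-1\le\frac\varepsilon4 .$$

The excess error of a classifier is the $P_0$-integral of $|\pi_1F-\pi_0|$ over the instances where it disagrees with the Bayes rule. For our classifier, with estimated priors $\hat\pi_y$, this is at most

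$$E_0\big|(\pi_1F-\pi_0)-(\hat\pi_1\hat f-\hat\pi_0)\big|\le E_0|\hat f-F|+2|\hat\pi_1-\pi_1|\le\varepsilon .$$

It remains to bound the cost. The convention $s\ge n/\eta$ makes $n$, $K^r$ and $1/\varepsilon$ at most $s$. Each of the at most $2n$ rounds makes at most $(2n+1)^r$ calls to Probe. It considers at most $(n+1)^r$ collections and performs $s^{O(r)}$ audits for each.

Every threshold is at least $s^{-O(r)}$. So is the probability of every term on which we condition, by (4) and the stopping rule of the audit. It therefore suffices to know the priors and all counts $P_y(c)$ to within $s^{-O(r)}$. There are $3^n$ terms. By Hoeffding's inequality and a union bound, one sample of the stated size gives this accuracy for all of them simultaneously. ∎

## 8 Application to Families of Trees

We now give two families for which an adequate inducer exists under every distribution.

A *falling rule list* is a decision list whose rules test single literals and whose values never increase down the list; compare [21]. A *two-valued tree* has at most two distinct leaf values. It describes a subset that informs about the class only through one hidden Boolean concept, computed by a tree. When all subsets are of this kind, the Bayes classifier is a weighted majority of the hidden concepts.

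The single-tree inducers below adapt those of Kearns and Schapire [13] and Ehrenfeucht and Haussler [8]; see also Sakakibara [19]. We include them to verify Definition 2.

**Corollary 1.** *With probability at least $2/3$, the problem of Section 4 can be solved:*

1. *in time $(nK/\varepsilon)^{O(1)}$, with oblivious output trees, if every $L_G$ is a falling rule list;*
2. *in time $(nK/\varepsilon)^{O(r^2)}$ if every $L_G$ is a two-valued tree of rank at most $r$.*

The second bound is polynomial for fixed rank and quasi-polynomial for all trees of polynomial size.

*Proof.* For claim 1, put $a=\eta/(8nK)$ and start with the empty term $u$. While a free literal remains, choose one as follows. If some $D_0(u\wedge\ell)$ fails to test above $a$, choose that $\ell$. Otherwise choose an $\ell$ for which $D_1(u\wedge\ell)/D_0(u\wedge\ell)$ is within $\eta/8$ of the largest such ratio. Make $u\wedge\ell$ a leaf and continue with $u\wedge\neg\ell$. The last leaf is a single instance, and the tree is oblivious.

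First label the leaves with their exact ratios. Leaves of the first kind contribute at most $2naK=\eta/4$ to the error.

For a leaf of the second kind, let $v$ be the value of the first rule of $L_G$ that $u$ does not falsify. Then $L_G\le v$ on $u$, and $L_G=v$ on $u\wedge\ell'$ for some free literal $\ell'$. The mean of $L_G$ on the chosen leaf is therefore at least $v-\eta/8$. Its mean absolute deviation there is at most $\eta/4$.

By (2), estimating the labels adds at most $\eta/2$ at polynomial cost. Now apply Theorem 1 with $r=1$.

For claim 2, put $\rho=\eta/(5(n+1)^r)$. Try every pair of values from a grid of step $\rho$ in $[1/K,K]$. For a given pair, *accept* a term $c$ with label $v$ from the pair if an estimate of $|D_1(c)-vD_0(c)|$, accurate to $\rho$, is at most $2\rho$.

Consider a pair within $\rho$ of the two true values. Every term on which $L_G$ is constant is accepted. If $\alpha$ is either true value, then $L_G-\alpha$ never changes sign. So a term accepted with a label $v$ close to $\alpha$ satisfies

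$$E_{D_0}\big[|L_G-v|\,\mathbf 1_c\big]\le|D_1(c)-\alpha D_0(c)|+\rho\le5\rho .$$

Define a procedure $\mathrm{Find}(c,j)$. If $c$ is accepted, it returns a leaf. Otherwise, if $j>0$, it tries $\mathrm{Find}(c\wedge\ell,j-1)$ for each free literal $\ell$. At the first success it calls $\mathrm{Find}(c\wedge\neg\ell,j)$ and, if that succeeds too, joins the two trees. In all other cases it fails.

By induction on the number of free attributes, Find succeeds whenever the restriction of $L_G$ to $c$ has rank at most $j$. Indeed, if $c$ is not accepted, some literal lowers the rank, and no restriction raises it.

With $m$ free attributes, the number of calls satisfies

$$C(m,j)\le1+2m\,C(m-1,j-1)+C(m-1,j),$$

so $C(n,r)\le(n+1)^{O(r)}$. The output has rank at most $r$, and hence at most $(n+1)^r$ leaves [8]. For the correct pair its error is at most $\eta$. The inducer returns all the trees found, at cost $((n+1)^rK/\eta)^{O(1)}$, and Theorem 1 applies. ∎

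Conditional independence is essential here. Daniely and Vardi [6] show that DNF formulas cannot be learned in polynomial time, assuming local pseudorandom generators of every polynomial stretch. On their hard distribution, at most one term of the formula is true at a time.

Give each term private copies of its attributes, and flip each label with probability $1/3$. The posterior odds become $\frac12\prod_k4^{c_k(x)}$, where $c_k$ is the indicator of the $k$-th term. This is a product of two-valued decision lists on disjoint subsets. A nearly optimal classifier for it would learn the formula. Under that assumption, the posteriors of Corollary 1 are therefore hard to learn once the subsets may be dependent.

## 9 The Link between Rank and the Cost of Decomposition

The exponent in Theorem 1 grows with the rank even when the inducer is fast. We show that this is unavoidable for statistical query algorithms [12]. Such an algorithm may ask for $E_y\varphi$, for any function $\varphi$ with values in $[-1,1]$, and receives an answer accurate to a tolerance $\tau$. Counts are a special case. The proof uses the orthogonality method of Blum et al. [2].

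**Theorem 2.** *Let $n$ be sufficiently large and $\tau\le1/n$. Consider algorithms that make $q$ statistical queries of tolerance $\tau$ and succeed with probability at least $1/2$.*

1. *For $2\le r\le n/2$, there is a family of $(r,4)$-decomposable distributions with a common adequate inducer of cost $(2^rn/\eta)^{O(1)}$, on which excess error $1/20$ requires*
$$q+1\ge\frac{\tau^2}{4}\binom nr .$$
2. *For even $n$, there is a family with conditionally independent subsets in which each $L_G$ is an increasing $O(1/n)$-Lipschitz function of the sum of its attributes, and on which excess error $c_0n^{-3/2}$ requires*
$$q+1\ge\frac{\tau^2}{4}\binom n{n/2}.$$
*Here $c_0>0$ is an absolute constant.*

*Proof.* Write attribute values and predictions as $\pm1$. Let $P_0$ be uniform and put $\beta=1/n$. For a set $G$ of $r$ attributes define

$$M(x)=\prod_{i=1}^n(1+\beta x_i),\qquad \psi_G(x)=\prod_{i\in G}x_i\prod_{i\notin G}(1+\beta x_i).$$

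Let $P_1$ have density $M+b\psi_G$ with respect to $P_0$, where $0<b\le1/4$. The true subsets are $G$ and the remaining singletons, and

$$L_G=\prod_{i\in G}(1+\beta x_i)+b\prod_{i\in G}x_i\ \in\ [1/4,2].$$

Under the product distribution $M\cdot P_0$, each function $x_i/(1+\beta x_i)$ has mean zero and second moment $1/(1-\beta^2)$. So the functions $\psi_G/M$ are orthogonal, with squared norm at most 2. By Bessel's inequality,

$$\sum_G(E_0[\varphi\psi_G])^2\le2\qquad\text{whenever }|\varphi|\le1. \tag{7}$$

Fix the algorithm's random choices, and answer its queries as if $P_1=M\cdot P_0$. By (7), each answer is valid for all but $2/\tau^2$ sets $G$. The resulting classifier $h$ does not depend on $G$.

For claim 1, take $b=1/4$ and equal priors. When only one true subset is relevant, its attributes have a mean difference of $\beta$ between the classes, and all other attributes have none. An inducer can thus identify the subset and build the complete oblivious tree on it at the stated cost.

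The error of $h$ is $\frac12-\frac14(E_1h-E_0h)$. We have $E_0|M-1|\le\sqrt{(1+\beta^2)^n-1}\le\sqrt{2/n}$. Apply (7) also to $h$. For all but $2(q+1)/\tau^2$ sets $G$, the answers are valid and $|E_0[h\psi_G]|\le\tau$, so $h$ has error $\frac12-o(1)$. The classifier $\prod_{i\in G}x_i$ has error at most $\frac12-\frac1{16}$. Averaging over $G$ and over the random choices proves the claim.

For claim 2, take $r=n/2$ and $b=1/(4n)$. The function $L_G$ depends only on $\sum_{i\in G}x_i$. Changing one attribute from $-1$ to $1$ raises its first summand by between $\beta$ and $4\beta$, and changes its second by $2b=\beta/2$. So it is increasing and Lipschitz as claimed.

On the slice $S=\{x:\sum_{i=1}^n x_i=0\}$, the function $M$ has a constant value below 1. Choose the priors so that $\pi_0/\pi_1$ equals this value. Then $\pi_1\ge1/2$, and the Bayes rule on $S$ is the sign of $\psi_G$. The excess error of $h$ is at least

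$$\frac{\pi_1b}{2}\,E_0\big[\mathbf 1_S\,(|\psi_G|-h\psi_G)\big].$$

Here $|\psi_G|\ge1/2$ and $P_0(S)\ge1/\sqrt{2n}$. By (7) applied to $h\mathbf 1_S$, the excess is $\Omega(n^{-3/2})$ for all but $2/\tau^2$ sets $G$. The same averaging completes the proof. ∎

For $r\le\log_2n$ and constant $\varepsilon$, the family in claim 1 has $s=n^{O(1)}$. Theorem 1 solves it at cost $n^{O(r)}$, while Theorem 2 forces $(q+1)/\tau^2\ge n^{\Omega(r)}$. The order of the exponent is therefore tight.

Claim 2 shows that the restriction to trees of low rank matters even for inducers that work under every distribution. A single increasing Lipschitz function of a bounded linear form can be learned in polynomial time under any distribution on a bounded domain [11]. Yet the Naive Bayes combination of such functions over unknown subsets has exponential statistical query cost.

## 10 Summary and Future Work

Under conditional independence, finding a nearly optimal feature decomposition reduces to learning one tree. The reduction accepts any adequate counting inducer and does not restrict the number or size of the subsets or the dependence inside them. Its output has the form proposed by Maimon and Rokach. Its cost is polynomial for each fixed rank, with an exponent whose order is optimal among statistical query algorithms.

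We treated two classes and Boolean attributes, and did not optimize the polynomials. Three questions remain:

- Can pure leaves be allowed, so that the bound $K$ disappears?
- Can the counting inducer be replaced by an arbitrary learning algorithm?
- Can the guarantee be made to degrade gradually when the subsets depart from independence by a constant amount?
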